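\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\vhat}{\widehat V}
\newcommand{\what}{\widehat w}
\newcommand{\Ppi}{\mathcal P^{\pi}}
\newcommand{\eV}{\varepsilon_{\vhat}}
\newcommand{\ew}{\varepsilon_{\what}}
\newcommand{\Rval}{R_{\mathrm{VAL}}}
\newcommand{\Rsis}{R_{\mathrm{SIS}}}
\newcommand{\Rbr}{R_{\mathrm{bridge}}}
\newcommand{\Rdr}{R_{\mathrm{DR}}}
\newcommand{\Rdrh}{\widehat R_{\mathrm{DR}}}

\title{Infinite Horizon Double Robustness without Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Doubly robust} off-policy evaluation combines an approximate density ratio with an approximate value function. \citet{tang} showed that the asymptotic bias of their infinite horizon estimator is the expected product of the two errors. Their proof uses two Bellman equations and a pair of adjoint operators. In this note, we derive the identity from the definitions in three equalities, on general state spaces, without the true value function or either Bellman equation. We also prove that the empirical estimator has the required limit, after two corrections concerning normalization. The proof rests on one classical telescoping sum. It simplifies the original proof, but it only matches the argument obtainable from the known telescoping lemma for Bellman residuals. We show that this sum is itself a special case of the theorem.
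\end{abstract}

\section{Introduction}

Off-policy evaluation asks for the expected reward of a \emph{target policy} when the available trajectories were generated by a different \emph{behavior policy}. Over long horizons, importance weights for whole trajectories can have very large variance. \citet{liu} avoid them by weighting each state with a ratio of visitation distributions. This ratio must be learned, and its error becomes bias.

\citet{tang} reduce that bias with an approximate value function. Their main result, Theorem~1 of that paper, expresses the remaining bias as the expected product of the ratio error and the Bellman residual. They rewrite the reward using the Bellman equation for the true value function, and the initial distribution using the Bellman equation for the visitation distribution (the \emph{flow equation}). An adjointness lemma then brings four terms to a common form, which they factor.

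In this note, we start from the product and expand only the ratio error. The part containing the approximate ratio is, by definition, two of the three terms of the estimator. The part containing the true ratio is a sum along a target trajectory, and it collapses to the third term minus the true reward.

Technically, this removes every auxiliary result from the original proof. The collapse itself is not new: the closest earlier statement is Lemma~1 of \citet{xie}. That lemma followed by one subtraction gives essentially our argument, and we have not found a proof strictly simpler than this combination. Section~\ref{sec:tel} indicates why there is little left to remove.

\section{Background}

\paragraph{Infinite Horizon Off-Policy Estimation}
Fix measurable state and action spaces, an initial distribution $\mu_0$, and a discount $\gamma\in(0,1)$.\footnote{Appendix~\ref{sec:avg} treats $\gamma=1$.} After action $a$ in state $s$, the environment draws a reward $r$ and a next state $s'$ from a fixed kernel. Write $\E_\pi$ for expectation over trajectories with $s_0\sim\mu_0$ and $a_t\sim\pi(\cdot|s_t)$. The quantity to be estimated is
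\begin{equation}\label{eq:R}
R^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_\pi[r_t].
\end{equation}
The data are the first $T$ transitions of $n$ independent trajectories of a policy $\pi_0$, together with $n_0$ independent draws $\tilde s^{(j)}$ from $\mu_0$. For one step of $\pi$ from state $s$, let $r^\pi(s)$ be the mean of $r$, and let $\Ppi V(s)$ be the mean of $V(s')$.

\paragraph{Visitation Distributions and Density Ratios}
The discounted visitation distribution $d_\pi$ is defined by
\begin{equation}\label{eq:d}
\E_{d_\pi}[f]:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E_\pi[f(s_t,a_t,r_t,s_{t+1})],
\end{equation}
and likewise for $\pi_0$. We use the same symbols for their marginals in $s$. As in \citet{tang}, the ratios
\[
w(s):=\frac{d_\pi(s)}{d_{\pi_0}(s)},\qquad \beta:=\frac{\pi(a|s)}{\pi_0(a|s)}
\]
are assumed to exist. On general spaces they are measurable Radon--Nikodym derivatives.

\paragraph{Approximations}
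Let $\vhat$ and $\what$ be fixed real functions of the state. We do not require $\what$ to be nonnegative or to have mean one. A product with a zero weight is read as zero. Our only further assumption is integrability:
\begin{quote}
\textbf{(A)} $r$ and $\vhat(s)$ are integrable under $d_\pi$. The products $\what(s)\beta r$, $\what(s)\vhat(s)$ and $\what(s)\beta\vhat(s')$ are integrable under $d_{\pi_0}$.
\end{quote}
Since $\beta$ has conditional mean one given $s$, (A) holds whenever $r$, $\vhat$ and $\what$ are bounded. In particular, it holds for every finite model with a reward function $r(s,a)$.

\section{Doubly Robust Estimator}

The estimator of \citet{tang} adds a value estimate to a state importance sampling estimate and subtracts a bridge term. We recall its population and empirical forms, and then state the theorem.

\subsection{The Estimator and Its Bias}

The three population terms are
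\[
\Rval=(1-\gamma)\E_{\mu_0}[\vhat],\qquad
\Rsis=\E_{d_{\pi_0}}[\what\,r^\pi],\qquad
\Rbr=\E_{d_{\pi_0}}[\what\,(\vhat-\gamma\Ppi\vhat)],
\]
and $\Rdr[\vhat,\what]:=\Rval+\Rsis-\Rbr$. With the discounted sample average
\[
\Eh[f]:=\frac{1-\gamma}{n}\sum_{i=1}^n\sum_{t=0}^{T-1}\gamma^t
f\big(s_t^{(i)},a_t^{(i)},r_t^{(i)},s_{t+1}^{(i)}\big),
\]
the empirical estimator is
\begin{equation}\label{eq:emp}
\Rdrh:=\frac{1-\gamma}{n_0}\sum_{j=1}^{n_0}\vhat(\tilde s^{(j)})
+\frac{\Eh[\what(s)\beta r]}{Z_2}
-\left(\frac{\Eh[\what(s)\vhat(s)]}{Z_1}-\gamma\,\frac{\Eh[\what(s)\beta\vhat(s')]}{Z_2}\right).
\end{equation}
\emph{Constant normalization} takes $Z_1=Z_2=1$. \emph{Self-normalization} takes $Z_1=\Eh[\what(s)]$ and $Z_2=\Eh[\what(s)\beta]$.

The observation behind the proof is that an absolutely summable sequence satisfies
\begin{equation}\label{eq:tel}
\sum_{t\ge0}(x_t-x_{t+1})=x_0 .
\end{equation}
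Take $x_t=\gamma^t\E_\pi[\vhat(s_t)]$. Then $x_t-x_{t+1}$ is the discounted mean of the Bellman residual plus the reward at time $t$, while $(1-\gamma)x_0=\Rval$.

\begin{thm}[Double Robustness; \citealp{tang}]\label{thm:main}
Assume (A), and put
\[
\ew:=w-\what,\qquad \eV:=\vhat-r^\pi-\gamma\Ppi\vhat .
\]
I) The population estimator satisfies
\begin{equation}\label{eq:main}
\Rdr[\vhat,\what]-R^\pi=\E_{d_{\pi_0}}[\ew\,\eV].
\end{equation}
II) Let $n_0,n,T\to\infty$ at any relative rates. Under constant normalization, $\Rdrh\to\Rdr[\vhat,\what]$ almost surely. If $\what$ has a finite nonzero mean $m$ under $d_{\pi_0}$, then under self-normalization $\Rdrh\to\Rdr[\vhat,\what/m]$ almost surely.
\end{thm}

Part I is what the original proof establishes, and our proof of it is the single display in Appendix~\ref{sec:p1}. Part II, which the original takes for granted, is proved in Appendix~\ref{sec:p2}. Under either normalization, the estimator is therefore consistent if $\what=w$ or if $\vhat$ has zero Bellman residual.

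\paragraph{Normalization}
Two points in the October 2019 version of \citet{tang} need adjustment. First, the empirical estimator there is self-normalized, while its stated limit uses $\what$ itself. This implicitly takes $m=1$, and Part II gives the general case.

Second, the normalizer $Z_2$ printed there has weights $\gamma^{t+1}$, which cancel the discount in the bridge term. The weights must be $\gamma^t$, as in \eqref{eq:emp}. To see this, take one state, one action, $r=1$, $\what=1$ and $\vhat=1/(1-\gamma)$. The printed bridge term is then $0$, so the estimate is $2$, although $R^\pi=1$. Neither point affects the population identity.

\section{Double Robustness and Telescoping}\label{sec:tel}

Apart from the definitions and the basic rules of expectation, our proof of \eqref{eq:main} uses only \eqref{eq:tel}. Conversely, both \eqref{eq:tel} and the flow equation can be read off from \eqref{eq:main}.

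\begin{thm}[Special Cases]\label{thm:special}
Take $r=0$ and $\what=0$.

I) On the deterministic chain $0\to1\to2\to\cdots$ started at $0$, identity \eqref{eq:main} for all $\vhat$ satisfying (A) is exactly \eqref{eq:tel} for all absolutely summable sequences.

II) In any model, identity \eqref{eq:main} for the indicator $\vhat=\mathbf 1_B$ of a measurable set is the flow equation
\[
d_\pi(B)=(1-\gamma)\mu_0(B)+\gamma\,\E_{d_\pi}[\Ppi\mathbf 1_B].
\]
\end{thm}

By Part I, every proof of Theorem~\ref{thm:main} in this generality also proves the one summation identity that we use. This is not a formal lower bound on the length of a proof. By Part II, the flow equation, which the original proof imports from \citet[Lemma~3]{liu}, is here a consequence.

\paragraph{Remark}
Some growth condition on $\vhat$ is necessary on infinite spaces. On the same chain, with $r=0$ and $\what=0$, take $\vhat(t)=\gamma^{-t}$. Then $\eV=0$ and every term of \eqref{eq:main} is finite, but its left side is $1-\gamma$.

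\section{Related Work}

\paragraph{Doubly Robust Off-Policy Evaluation}
Doubly robust estimators were developed for contextual bandits by \citet{dudik} and for sequential problems by \citet{jiangli}. Infinite horizon versions with state-action value functions appear in \citet{kallus} and \citet{uehara}, and the product form of the bias remains in use \citep[Section~5.1]{vdl}. The reward-free case of \eqref{eq:main} is essentially in \citet[Section~3.3]{liu}. Later treatments often retain both Bellman equations. Examples are the product identity in \citet[Appendix~L.1.1]{wei} and the qualitative statement in \citet[Section~2.1]{mehrabi}.

\paragraph{Telescoping of Bellman Residuals}
The cancellation \eqref{eq:tel} underlies reward shaping \citep{ng}, the performance difference lemma \citep{kakade}, Lemma~1 of \citet{jiang17}, and the change of variables in DualDICE \citep{nachum}. The shortest earlier route to \eqref{eq:main} that we know passes through the identity $\Rval-R^\pi=\E_{d_\pi}[\eV]$. Its state-action form is used by \citet{uehara}, derived from the flow equation by \citet{jianghuang}, and derived by telescoping by \citet[Lemma~1]{xie}. These derivations already avoid the true value function. Our proof performs the telescoping inside the product formula and invokes none of these results.

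\section{Conclusion}

The bias formula of \citet{tang} follows by expanding the ratio error and summing one telescoping series. The true value function, the two fixed point equations and the adjoint operators help to interpret the estimator, but the proof needs none of them. The same calculation covers the average reward case.

\begin{thebibliography}{15}

\bibitem[Dud\'ik et~al.(2011)]{dudik}
M.~Dud\'ik, J.~Langford, and L.~Li.
Doubly robust policy evaluation and learning. In \emph{ICML}, 2011.

\bibitem[Jiang and Huang(2020)]{jianghuang}
N.~Jiang and J.~Huang.
Minimax value interval for off-policy evaluation and policy optimization. In \emph{NeurIPS}, 2020. arXiv:2002.02081.

\bibitem[Jiang and Li(2016)]{jiangli}
N.~Jiang and L.~Li.
Doubly robust off-policy value evaluation for reinforcement learning. In \emph{ICML}, 2016.

\bibitem[Jiang et~al.(2017)]{jiang17}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire.
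Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Kallus and Uehara(2019)]{kallus}
N.~Kallus and M.~Uehara.
Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850, 2019.

\bibitem[Liu et~al.(2018)]{liu}
Q.~Liu, L.~Li, Z.~Tang, and D.~Zhou.
Breaking the curse of horizon: Infinite-horizon off-policy estimation. In \emph{NeurIPS}, 2018. arXiv:1810.12429.

\bibitem[Mehrabi and Wager(2024)]{mehrabi}
M.~Mehrabi and S.~Wager.
Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.

\bibitem[Nachum et~al.(2019)]{nachum}
O.~Nachum, Y.~Chow, B.~Dai, and L.~Li.
DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. In \emph{NeurIPS}, 2019.

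\bibitem[Ng et~al.(1999)]{ng}
A.~Y. Ng, D.~Harada, and S.~Russell.
Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

\bibitem[Tang et~al.(2019)]{tang}
Z.~Tang, Y.~Feng, L.~Li, D.~Zhou, and Q.~Liu.
Doubly robust bias reduction in infinite horizon off-policy estimation. arXiv:1910.07186, 2019.

\bibitem[Uehara et~al.(2020)]{uehara}
M.~Uehara, J.~Huang, and N.~Jiang.
Minimax weight and Q-function learning for off-policy evaluation. In \emph{ICML}, 2020. arXiv:1910.12809.

\bibitem[van~der Laan and Kallus(2026)]{vdl}
L.~van~der Laan and N.~Kallus.
Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

\bibitem[Wei(2025)]{wei}
H.~Wei.
Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809, 2025.

\bibitem[Xie and Jiang(2020)]{xie}
T.~Xie and N.~Jiang.
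$Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. In \emph{UAI}, 2020. arXiv:2003.03924.

\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof}

\subsection{Proof of Theorem \ref{thm:main}, Part I}\label{sec:p1}

\begin{proof}
Let $x_t=\gamma^t\E_\pi[\vhat(s_t)]$. By definition, $\eV(s_t)=\E_\pi[\vhat(s_t)-\gamma\vhat(s_{t+1})-r_t\mid s_t]$. Hence
\begin{align*}
\E_{d_{\pi_0}}[\ew\,\eV]
&=\E_{d_\pi}[\eV]+\Rsis-\Rbr
&&\text{since }\ew=w-\what,\\
&=(1-\gamma)\sum_{t\ge0}\big(x_t-x_{t+1}-\gamma^t\E_\pi[r_t]\big)+\Rsis-\Rbr
&&\text{by \eqref{eq:d}},\\
&=\Rval-R^\pi+\Rsis-\Rbr
&&\text{by \eqref{eq:tel} and \eqref{eq:R}}.
\end{align*}
All sums and expectations converge absolutely by (A). In particular, $(1-\gamma)\sum_t|x_t|\le\E_{d_\pi}|\vhat|$ and $\E_{d_\pi}|\eV|\le2\E_{d_\pi}|\vhat|+\E_{d_\pi}|r|$.
\end{proof}

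\subsection{Proof of Theorem \ref{thm:main}, Part II}\label{sec:p2}

\begin{proof}
Regard the data as initial segments of an i.i.d.\ sequence of infinite trajectories. Let $f$ be integrable under $d_{\pi_0}$, let $f_t^{(i)}$ be its value on transition $t$ of trajectory $i$, and set
\[
X^{(i)}=(1-\gamma)\sum_{t\ge0}\gamma^tf_t^{(i)},\qquad
Y_K^{(i)}=(1-\gamma)\sum_{t\ge K}\gamma^t|f_t^{(i)}|.
\]
By \eqref{eq:d} these variables are integrable, $\E X^{(1)}=\E_{d_{\pi_0}}[f]$, and $\E Y_K^{(1)}\to0$ as $K\to\infty$. For $T\ge K$, the average $\Eh[f]$ differs from $\frac1n\sum_iX^{(i)}$ by at most $\frac1n\sum_iY_K^{(i)}$. The strong law of large numbers gives, almost surely and for all $K$,
\[
\limsup_{n,T\to\infty}\big|\Eh[f]-\E_{d_{\pi_0}}[f]\big|\le\E Y_K^{(1)}.
\]
Thus $\Eh[f]\to\E_{d_{\pi_0}}[f]$ almost surely.

Apply this to each average in \eqref{eq:emp}. Under $d_{\pi_0}$, the conditional means of $\beta$, $\beta r$ and $\beta\vhat(s')$ given $s$ are $1$, $r^\pi(s)$ and $\Ppi\vhat(s)$. The three numerators therefore tend to $\E_{d_{\pi_0}}[\what r^\pi]$, $\E_{d_{\pi_0}}[\what\vhat]$ and $\E_{d_{\pi_0}}[\what\Ppi\vhat]$. Under self-normalization, both $Z_1$ and $Z_2$ tend to $m\ne0$. The first term of \eqref{eq:emp} tends to $\Rval$ by the strong law, and both claims follow. Since each average converges separately, the limit is unchanged if the importance sampling term also includes $t=T$, as it does in \citet{tang}.
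\end{proof}

\subsection{Proof of Theorem \ref{thm:special}}

\begin{proof}
With $r=0$ and $\what=0$, identity \eqref{eq:main} reads
\[
(1-\gamma)\E_{\mu_0}[\vhat]=\E_{d_\pi}[\vhat-\gamma\Ppi\vhat].
\]
Substituting $\vhat=\mathbf 1_B$ gives Part II. On the chain, $d_\pi(t)=(1-\gamma)\gamma^t$. Writing $\vhat(t)=\gamma^{-t}x_t$ turns (A) into $\sum_t|x_t|<\infty$, and turns the display into \eqref{eq:tel} multiplied by $1-\gamma$. This gives Part I.
\end{proof}

\section{The Average Reward Case}\label{sec:avg}

Let $\gamma=1$, with finite state and action spaces and bounded rewards. In \eqref{eq:R} and \eqref{eq:d}, replace $(1-\gamma)\sum_{t\ge0}\gamma^t$ by $\lim_{T\to\infty}\frac1T\sum_{t<T}$. These limits exist for every finite Markov chain. Assume that $w$ exists and that $m=\E_{d_{\pi_0}}[\what]\ne0$. The population estimator in Appendix~B of \citet{tang} is
\[
\Rdr[\vhat,\what]:=\frac1m\,\E_{d_{\pi_0}}\big[\what\,(r^\pi-\vhat+\Ppi\vhat)\big].
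\]

\begin{thm}[Average Reward; \citealp{tang}]
Identity \eqref{eq:main} holds with $\ew:=w-\what/m$ and $\eV:=\vhat-r^\pi-\Ppi\vhat+R^\pi$.
\end{thm}

\begin{proof}
Let $x_t=\E_\pi[\vhat(s_t)]$, which is a bounded sequence. Expanding $\ew$ gives
\[
\E_{d_{\pi_0}}[\ew\,\eV]=\E_{d_\pi}[\eV]+\Rdr[\vhat,\what]-R^\pi,
\]
and the first term on the right is
\[
\E_{d_\pi}[\eV]=\lim_{T\to\infty}\frac1T\sum_{t<T}\big(x_t-x_{t+1}-\E_\pi[r_t]+R^\pi\big)
=\lim_{T\to\infty}\frac{x_0-x_T}{T}=0.\qedhere
\]
\end{proof}

\end{document}
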